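\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\Dbl}{\operatorname{Dbl}}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\CNS}{C_{0,\mathrm{NS}}}
\newcommand{\hU}{\widehat\Upsilon}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sph}{\mathbb S^2}

\title{No finite-dimensional formula for the no-signalling-assisted zero-error capacity of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

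\begin{document}
\maketitle

\begin{abstract}
The zero-error capacity assisted by quantum no-signalling correlations is given by a linear program for classical channels and by a semidefinite program for classical-quantum channels. We show that general quantum channels admit no comparable formula.
First, we determine this capacity for the qubit amplitude damping channel of transmissivity $0<\eta<1$. It is the escape rate of the point $1$ under the map $z\mapsto z^2+\eta$.
Second, we prove that its expansion at $\eta=0$ contains a log-periodic term, so that it is not definable in any o-minimal structure. This excludes every finite formula made of semidefinite programs, entropies and optimizations that uses a bounded number of channel copies and auxiliary systems of bounded dimension. The same holds for the no-signalling-assisted reliability function, as a joint function of the channel and the rate, and for the regularized Petz--R\'enyi information, as a joint function of the channel and the order in $(0,1)$.
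Third, for a certain fixed pair of dimensions and a fixed integer $r$, it is undecidable whether the capacity of a channel with algebraic Choi matrix equals $r$ or exceeds it.
\end{abstract}

\section{Introduction}

Information theory seeks to express the capacity of a channel, which concerns arbitrarily many uses, through an optimization of fixed size. For the zero-error capacity of Shannon \cite{Shannon} no such expression is known, and one relies on bounds such as the Lov\'asz number \cite{Lovasz}. Additional resources can simplify the problem. With feedback, the zero-error capacity of a classical channel is either zero or the logarithm of its fractional packing number \cite{Shannon}.

No-signalling (NS) correlations have a similar effect. Cubitt, Leung, Matthews and Winter \cite{CLMW} proved that the NS-assisted zero-error capacity $\CNS$ of a classical channel is the logarithm of the fractional packing number. Duan and Winter \cite{DW} showed that the one-shot problem for any quantum channel is a semidefinite program (SDP). They also showed that a semidefinite packing number gives the capacity of classical-quantum channels, and they posed the general case as an open problem.

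Duan and Wang \cite{DWa} found a second SDP, which describes communication activated by a borrowed noiseless channel and has the same regularization. They used it to show that the semidefinite packing number fails for general channels, and asked whether another quantum version of the packing number would succeed. They noted that $\CNS$ was unknown even for the amplitude damping channel. More recently, Li and Li \cite{LL} obtained a multiplicative SDP upper bound that improves on the earlier SDP bounds. Cheng and Berta \cite{CB} proved that the closely related Petz--R\'enyi information is strictly superadditive for amplitude damping. These results leave open whether some other single-letter expression gives the regularized quantities.

Obstructions to formulas and algorithms are known in other settings. They include channels with memory \cite{EP,Agarwal,BSP}, one-shot entanglement-assisted zero-error coding \cite{BMZ,DM} and the unassisted quantum capacity \cite{Qcap}. O-minimality has been used to exclude exact expressions for the capacity of one-bit MIMO channels \cite{MIMO}. The problem considered here is memoryless, and at every block length it is an explicit convex program.

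In this paper we show that it nevertheless has no single-letter solution, in the sense of Definition~\ref{def:sl}. That definition allows any bounded number of copies and any auxiliary systems of bounded dimension. In Section~\ref{sec:bounds} we bound the regularization of the activated SDP from both sides using quadratic recursions. In Section~\ref{sec:ad} we compute the capacity of the amplitude damping channel and prove that this family of qubit channels already has no single-letter formula. In Section~\ref{sec:und} we make the recursion simulate a counter machine, which shows that the exact threshold problem for $\CNS$ is undecidable in a fixed dimension.

\section{No-signalling-assisted codes and single-letter formulas}

Let $\cN$ be a channel between finite-dimensional systems $A$ and $B$. Let $J=\sum_{x,x'}\ket x\!\bra{x'}\ox\cN(\ket x\!\bra{x'})$ be its Choi matrix, and let $P$ be the projection onto the support of $J$. We write $S$ for $S_A\ox I_B$ when it acts on $AB$, and $\log$ for $\log_2$. The activated SDP of \cite{DWa} is
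\begin{equation}\label{eq:sdp}
\hU(\cN)=\max\{\tr S_A:\ 0\le U_{AB}\le S,\ \ \tr_AU\le I_B,\ \ \tr P(S-U)=0\}.
\end{equation}
Requiring $\tr_AU=I_B$ gives the program $\Upsilon(\cN)$, whose integer part is the largest number of messages that an NS-assisted code can send without error \cite{DW}. Activation does not change the asymptotic rate \cite[Section 5]{DWa}:
\begin{equation}\label{eq:reg}
\CNS(\cN)=\sup_n\frac1n\log\Upsilon(\cN^{\ox n})=\lim_{n\to\infty}\frac1n\log\Upsilon(\cN^{\ox n})=\lim_{n\to\infty}\frac1n\log\hU(\cN^{\ox n}).
\end{equation}

To rule out all formulas we need to say what a formula is. Adjoin to the ordered field $\mathbb R$ any collection of real functions. A set is \emph{definable} in the resulting structure if it can be described using these functions, real constants, arithmetic, inequalities, logical connectives and finitely many quantifiers over real variables. A function is definable if its graph is. The structure is \emph{o-minimal} if every definable subset of $\mathbb R$ is a finite union of points and intervals. The real field is o-minimal \cite{Tarski}. It remains so after adjoining $\exp$ \cite{Wilkie}, and after also adjoining all analytic functions restricted to compact boxes \cite{DMM}.

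\begin{definition}\label{def:sl}
A function of channels has a \emph{single-letter formula} if, for every fixed pair of input and output dimensions, it is definable as a function of the Choi matrix in some o-minimal structure.
\end{definition}

This is a weak requirement. Eigenvalues, support projections, matrix powers and matrix logarithms are definable once $\exp$ is available. Hence so are the von Neumann entropy and the usual R\'enyi divergences. Suprema, infima and limits over real parameters preserve definability. Thus Definition~\ref{def:sl} covers every SDP whose data depend semialgebraically on $J$, and every finite nesting of entropic optimizations, convex or not. The number of channel copies and the dimensions of auxiliary systems may depend arbitrarily on the dimensions of $A$ and $B$. The definition does not in general cover infinite recursions or auxiliary systems of unbounded size, such as those allowed in \cite{CTLi}.

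\section{Capacity bounds from quadratic recursions}\label{sec:bounds}

\subsection{Converse bound}

Like the bound of \cite{LL}, our converse uses non-Hermitian operators with range in the support of $J$. We use a sequence of them, each continuing the estimate given by the previous one. We also allow a small decoding error, for use in Section~\ref{sec:exp}.

\begin{proposition}\label{prop:conv}
Let $\ket0\in B$ be a unit vector and put $\Pi=I_A\ox\proj0$. Suppose that operators $Z_k$ on $AB$ and $C_k\ge I_A$, for $k\ge0$, satisfy
\begin{equation}\label{eq:Z}
C_0=I_A,\qquad Z_k=PZ_k\Pi,\qquad \tr_BZ_k=C_k,\qquad \tr_BZ_kZ_k^\dagger=C_{k+1}.
\end{equation}
For every $L\ge1$ there is a constant $\kappa>0$ with the following property. If $S$ on $A^n$ and $U$ on $A^nB^n$ satisfy
\begin{equation}\label{eq:approx}
0\le U\le S,\qquad \tr U\Pi^{\ox n}\le1,\qquad \tr J^{\ox n}(S-U)\le\kappa^{-n}\tr S_{A^n},
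\end{equation}
then $\tr S_{A^n}\le4\|C_L\|^{n/(2^L-1)}$. In particular,
\[
\CNS(\cN)\le\liminf_{L\to\infty}2^{-L}\log\|C_L\|.
\]
\end{proposition}

\begin{proof}
Let $\lambda_{\min}$ be the least nonzero eigenvalue of $J$, and choose
\[
\kappa=4\lambda_{\min}^{-1}\max_{k<L}\|\tr_BZ_k^\dagger Z_k\|.
\]
Put $a_k=\tr S_{A^n}C_k^{\ox n}$, so that $a_k\ge a_0=\tr S_{A^n}$. Fix $k<L$ and write $Z=Z_k^{\ox n}$ and $\Delta=S-U$. Then $a_k=\tr UZ+\tr\Delta Z$. Since $Z=Z\Pi^{\ox n}=P^{\ox n}Z$ and $0\le U,\Delta\le S$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\tr UZ|^2&\le(\tr U\Pi^{\ox n})(\tr UZZ^\dagger)\le a_{k+1},\\
|\tr\Delta Z|^2&\le(\tr\Delta P^{\ox n})(\tr\Delta Z^\dagger Z)
\le(\kappa\lambda_{\min})^{-n}\|\tr_BZ_k^\dagger Z_k\|^n a_0^2\le a_k^2/4.
\end{align*}
Hence $a_k\le2\sqrt{a_{k+1}}$, that is, $(a_k/4)^2\le a_{k+1}/4$. Iterating,
\[
(a_0/4)^{2^L}\le a_L/4\le\|C_L\|^n\,a_0/4,
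\]
which is the stated bound. Every feasible pair for $\hU(\cN^{\ox n})$ satisfies \eqref{eq:approx}, so the last claim follows from \eqref{eq:reg}.
\end{proof}

\subsection{Achievability via activation}

Call a channel \emph{monomial} if, in some bases of $A$ and $B$, the support of $J$ is spanned by vectors
\[
\ket{\phi_e}=\sum_{x,y}\sqrt{w_{xye}}\,\ket x\ket y,\qquad w_{xye}\ge0,
\]
such that, among the triples $(x,y,e)$ with $w_{xye}>0$, any two coordinates determine the third. Tensor products of monomial channels are monomial. For nonnegative vectors $s,t$ indexed by the input basis, define the \emph{load} of the output $y$ by
\begin{equation}
\ell_y(s,t)=\sum_{x,e}\frac{w_{xye}\,s(x)^2}{\sum_{x',y'}w_{x'y'e}\,t(x')},
\end{equation}
with $0/0=0$ and $a/0=\infty$ for $a>0$. The load is jointly convex, homogeneous of degree one in $(s,t)$, and nonincreasing in $t$. Finite loads multiply under tensor products.

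A \emph{chain} is an eventually constant sequence $s_0,s_1,\dots$ of nonnegative vectors with $\ell_y(s_k,s_{k+1})\le1$ for all $y$ and $k$.

\begin{proposition}\label{prop:ach}
Every chain for a monomial channel $\cN$ gives $\CNS(\cN)\ge\log\|s_0\|_1$.
\end{proposition}

\begin{proof}
First suppose that $\ell_y(s,s)\le1$ for all $y$. Take $S=\diag(s)$ and
\[
U=\sum_e\frac{S\proj{\phi_e}S}{\bra{\phi_e}S\ket{\phi_e}},
\]
omitting the terms with $S\ket{\phi_e}=0$. The vectors $\sqrt S\ket{\phi_e}$ have disjoint supports, so $U\le S$ and $U\ket{\phi_e}=S\ket{\phi_e}$ for all $e$. Moreover $\tr_AU=\sum_y\ell_y(s,s)\proj y\le I_B$. Hence $\hU(\cN)\ge\|s\|_1$.

Now take a chain with $s_{L+1}=s_L$, and on $n$ copies put
\[
\bar s=\sum_{k=0}^Ls_k^{\ox n},\qquad \bar t=\sum_{k=0}^Ls_{k+1}^{\ox n}\le2\bar s.
\]
Convexity and homogeneity make the load subadditive. So for every output string $y^n$,
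\[
\ell_{y^n}(\bar s,\bar s)\le2\ell_{y^n}(\bar s,\bar t)\le2\sum_{k=0}^L\prod_{i=1}^n\ell_{y_i}(s_k,s_{k+1})\le2L+2.
\]
The first part, applied to $\bar s/(2L+2)$, gives $\hU(\cN^{\ox n})\ge\|s_0\|_1^n/(2L+2)$. Now use \eqref{eq:reg}.
\end{proof}

The two bounds are linked by the following recursion. Let $M$ be an entrywise nonnegative $m\times m$ matrix with positive diagonal, and let $c$ be a positive vector. Squares and products of vectors are taken entrywise. The \emph{orbit} of $c$ and its \emph{escape rate} are
\begin{equation}
c_0=c,\qquad c_{k+1}=Mc_k^2,\qquad G(M,c)=\lim_{k\to\infty}2^{-k}\log\|c_k\|_\infty.
\end{equation}
The limit exists because $\|c_{k+1}\|_\infty/\|c_k\|_\infty^2$ stays between two positive constants. We write $G(M)=G(M,\mathbf1)$, where $\mathbf1$ is the all-ones vector, and
\[
Q_M(s,t)=\sum_x\frac{s(x)^2}{(M^{\mathsf T}t)(x)}.
\]

\begin{lemma}\label{lem:seq}
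Suppose that $M_{xx}\ge1$ for all $x$. There are eventually constant sequences $(s_k)$ of positive vectors with $Q_M(s_k,s_{k+1})\le1$ for all $k$, and with $\log\|s_0\|_1$ arbitrarily close to $G(M)$. If all entries of $M$ lie in $[1,\mu]$, these sequences also satisfy $s_k(x)^2\le m\mu^3s_{k+1}(x)$ for all $k$ and $x$.
\end{lemma}

\begin{proof}
Let $(c_k)$ be the orbit of $\mathbf1$ and fix $L$. Set $s_k=\mathbf1/m$ for $k\ge L$. For these $k$ we have $Q_M(s_k,s_{k+1})\le\|s_k\|_1=1$. For $k\le L$ put $\lambda_k=\langle c_L,s_L\rangle^{2^{k-L}}$, and for $k<L$ define backwards
\[
s_k(x)=c_k(x)\,(M^{\mathsf T}s_{k+1})(x)/\lambda_k.
\]
Then $\langle c_k,s_k\rangle=\langle c_{k+1},s_{k+1}\rangle/\lambda_k$, so $\langle c_k,s_k\rangle=\lambda_k$ by induction. It follows that
\[
Q_M(s_k,s_{k+1})=\langle c_{k+1},s_{k+1}\rangle/\lambda_k^2=1.
\]
Also $\log\|s_0\|_1=2^{-L}\log(\|c_L\|_1/m)$, which tends to $G(M)$.

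Suppose that the entries of $M$ lie in $[1,\mu]$. Any two entries of $c_k$ then have ratio at most $\mu$, and the same holds for $M^{\mathsf T}s_{k+1}$. So any two entries of each $s_k$ have ratio at most $\mu^2$. The bound on $Q_M$ now gives $s_k(x)^2\le(M^{\mathsf T}s_{k+1})(x)\le m\mu^3s_{k+1}(x)$.
\end{proof}

\section{Zero-error capacity of the amplitude damping channel}\label{sec:ad}

\subsection{Exact capacity}

The amplitude damping channel $\cA_\eta$ has Kraus operators $\proj0+\sqrt\eta\,\proj1$ and $\sqrt{1-\eta}\,\ket0\!\bra1$.

\begin{theorem}\label{thm:ad}
For $0<\eta<1$,
\begin{equation}
\CNS(\cA_\eta)=\lim_{k\to\infty}2^{-k}\log z_k,\qquad\text{where } z_0=1,\quad z_{k+1}=z_k^2+\eta.
\end{equation}
\end{theorem}

\begin{proof}
The channel is monomial, with $\ket{\phi_0}=\ket{00}+\sqrt\eta\ket{11}$ and $\ket{\phi_1}=\ket{10}$. The operators
\[
Z_k=\ket{\phi_0}\!\bra{00}+z_k\proj{10},\qquad C_k=\diag(1,z_k)
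\]
satisfy \eqref{eq:Z}, which gives the upper bound.

For the lower bound take $M=\left(\begin{smallmatrix}1&0\\ \eta&1\end{smallmatrix}\right)$, for which the orbit of $\mathbf1$ is $(1,z_k)$. The two loads are
\[
\ell_0(s,t)=\frac{s(0)^2}{t(0)+\eta t(1)}+\frac{s(1)^2}{t(1)}=Q_M(s,t),\qquad
\ell_1(s,t)=\frac{\eta s(1)^2}{t(0)+\eta t(1)}\le\ell_0(s,t).
\]
So the sequences of Lemma~\ref{lem:seq} are chains, and Proposition~\ref{prop:ach} applies.
\end{proof}

In the language of complex dynamics, the capacity in nats is the Green function of the filled Julia set of $z^2+\eta$, evaluated at $1$.

\medskip\noindent\textbf{Example.}
At $\eta=1/4$, Duan and Wang \cite{DWa} improved the lower bound on $2^{\CNS}$ from $10/9$ to $9/8$. Theorem~\ref{thm:ad} gives $2^{\CNS}\approx1.1725$.

\subsection{Absence of a single-letter formula}

Log-periodic corrections near a repelling fixed point are familiar from hierarchical models in statistical mechanics \cite{DIL}. We compute such a correction here, using a standard Fourier calculation for harmonic sums \cite{FGD}, and verify that it does not vanish.

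\begin{theorem}\label{thm:nogo}
Let $g(\eta)=\CNS(\cA_\eta)\ln2$. There is a nonconstant $C^1$ function $\Phi$ of period one such that
\begin{equation}\label{eq:expansion}
g(\eta)=\eta+\eta^2\big[\log\eta+\Phi(\log\eta)+o(1)\big]\qquad(\eta\to0^+).
\end{equation}
The function $g$ is not definable in any o-minimal structure, on any interval $(0,\eta_0)$. Consequently $\CNS$ has no single-letter formula, even for qubit channels.
\end{theorem}

\begin{proof}
Telescoping $\ln z_{k+1}=2\ln z_k+\ln(1+\eta z_k^{-2})$ gives
\begin{equation}\label{eq:delta}
\delta_k:=2^kg-\ln z_k=\sum_{j\ge0}2^{-j-1}\ln(1+\eta z_{k+j}^{-2})\in[0,\eta].
\end{equation}
For each fixed $k$ we have $z_k\to1$ as $\eta\to0$. Hence $\delta_k/\eta\to1$, and in particular $g=\delta_0\sim\eta$. Since $z_k^{-2}=e^{-2^{k+1}g}e^{2\delta_k}$, the quantity
\[
\eta^{-2}\big[\ln(1+\eta z_k^{-2})-\eta e^{-2^{k+1}g}\big]
\]
is bounded uniformly in $k$ and $\eta$, and tends to $2-\frac12$ for each $k$. Dominated convergence in the series for $\delta_0$ yields
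\begin{equation}\label{eq:implicit}
g=\eta\sum_{j\ge1}2^{-j}e^{-2^jg}+\tfrac32\eta^2+o(\eta^2).
\end{equation}

Define
\[
\psi(u)=\frac{1-e^{-u}}u=\int_0^1e^{-uv}\,dv,\qquad H(x)=-x-\sum_{j\ge1}\psi(2^{j+x}).
\]
Then \eqref{eq:implicit} reads
\begin{equation}\label{eq:implicit2}
g=\eta+\eta g\,[\log g+H(\log g)]+\tfrac32\eta^2+o(\eta^2).
\end{equation}
The difference $H(x-1)-H(x)=1-\psi(2^x)$ and its derivative are $O(2^x)$ as $x\to-\infty$. Therefore
\[
\Phi(x)=\tfrac32+\lim_{j\to\infty}H(x-j)\qquad(j\in\mathbb N)
\]
exists, is $C^1$, has period one, and satisfies $\frac32+H(x)=\Phi(x)+O(2^x)$. Equation \eqref{eq:implicit2} first gives $g/\eta=1+O(\eta|\log\eta|)$. We may then replace $g$ by $\eta$ on its right side at a cost of $o(\eta^2)$. This proves \eqref{eq:expansion}.

Next, $\Phi'(x)=-1-\sum_{j\in\mathbb Z}\frac d{dx}\psi(2^{j+x})$. Put $\omega=2\pi/\ln2$. Unfolding the sum and substituting $u=2^x$ gives
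\begin{equation}\label{eq:fourier}
\int_0^1\Phi'(x)e^{-2\pi ix}dx=-\int_0^\infty\psi'(u)u^{-i\omega}du
=\int_0^1\!\!\int_0^\infty ve^{-uv}u^{-i\omega}\,du\,dv=\frac{\Gamma(1-i\omega)}{1+i\omega}.
\end{equation}
All integrals converge absolutely. The Gamma function has no zeros, so the first Fourier coefficient of $\Phi$ is nonzero. Thus $\Phi(x+\frac12)-\Phi(x)$ is not identically zero. It has mean zero, so it takes both signs.

Finally let $f(\eta)=(g(\eta)-\eta)/\eta^2$. By \eqref{eq:expansion},
\[
f(\sqrt2\,\eta)-f(\eta)-\tfrac12=\Phi(\log\eta+\tfrac12)-\Phi(\log\eta)+o(1).
\]
The left side takes both signs arbitrarily close to $0$. So the set where it is positive is not a finite union of points and intervals. This set is definable in any structure in which $g$ is definable, and such a structure cannot be o-minimal. The Choi matrix of $\cA_\eta$ is semialgebraic in $\eta$, which gives the last claim.
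\end{proof}

By \eqref{eq:fourier}, the leading harmonic of $\Phi$ has amplitude about $1.7\times10^{-7}$. The obstruction would therefore be easy to miss numerically.

\subsection{Error exponents}\label{sec:exp}

Let $\eps_n(R,\cN)$ be the least average error of an NS-assisted code that sends $\lceil2^{nR}\rceil$ messages through $\cN^{\ox n}$. The reliability function is
\[
E(R,\cN)=\liminf_{n\to\infty}-\tfrac1n\log\eps_n(R,\cN)\in[0,\infty].
\]
For $0<\alpha<1$, the Petz--R\'enyi information and its regularization \cite{CB} are
\[
I_\alpha(\cN)=\max_\rho\min_\sigma D_\alpha(\sqrt\rho J\sqrt\rho\,\|\,\rho\ox\sigma),\qquad
I^\infty_\alpha(\cN)=\lim_{n\to\infty}\tfrac1nI_\alpha(\cN^{\ox n}),
\]
where $\rho$ and $\sigma$ are states and $D_\alpha(X\|Y)=\frac1{\alpha-1}\log\tr X^\alpha Y^{1-\alpha}$. For classical-quantum channels, the activated reliability function has a single-letter expression in terms of $I_\alpha$ \cite{OTB}.

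\begin{proposition}\label{prop:exp}
For $0<\eta<1$,
\[
\sup\{R:E(R,\cA_\eta)=\infty\}=\inf_{0<\alpha<1}I_\alpha^\infty(\cA_\eta)=\CNS(\cA_\eta).
\]
Hence neither $(R,\eta)\mapsto E(R,\cA_\eta)$ nor $(\alpha,\eta)\mapsto I^\infty_\alpha(\cA_\eta)$ is definable in an o-minimal structure.
\end{proposition}

\begin{proof}
Write $C=\CNS(\cA_\eta)$. If $R<C$, then $\eps_n=0$ for large $n$ by \eqref{eq:reg}. If $R>C$, choose $L$ with $\log z_L/(2^L-1)<R$, and take $\kappa$ from Proposition~\ref{prop:conv}. For large $n$, no pair with $\tr S_{A^n}\ge2^{nR}$ satisfies \eqref{eq:approx}. By \cite{WXD}, a code with $m$ messages and average error $\eps$ gives a pair with
\[
\tr S_{A^n}=m,\qquad 0\le U\le S,\qquad \tr_{A^n}U=I,\qquad \tr J^{\ox n}(S-U)=m\eps.
\]
So $\eps_n>\kappa^{-n}$ for large $n$, and $E(R,\cA_\eta)$ is finite.

For the second quantity, let $(S,U)$ be feasible in \eqref{eq:sdp} and put $\rho=S_A/\tr S_A$. The test $S^{-1/2}US^{-1/2}$, with inverses on the support, accepts $\sqrt\rho J\sqrt\rho$ with certainty. It accepts each $\rho\ox\sigma$ with probability at most $1/\tr S_A$. Data processing gives $I_\alpha\ge\log\hU$ for every channel, and so $I_\alpha^\infty\ge C$.

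Suppose that $I_\alpha^\infty>R'>R>C$ for all $\alpha$. With $\kappa$ as above, fix $\alpha$ so small that $\kappa^\alpha\le2^{(1-\alpha)(R'-R)}$. For large $n$ we have $I_\alpha(\cA_\eta^{\ox n})\ge nR'$. Let $\rho$ be an optimal input, and put
\[
X=\kappa^n\sqrt\rho J^{\ox n}\sqrt\rho,\qquad Y=2^{nR}\rho\ox\proj0^{\ox n}.
\]
Then $\tr X^\alpha Y^{1-\alpha}\le1$. By the inequality of \cite{Aud}, some projection $T$ satisfies $\tr(I-T)X+\tr TY\le\tr X^\alpha Y^{1-\alpha}$. Hence $S=2^{nR}\rho$ and $U=\sqrt S\,T\sqrt S$ satisfy \eqref{eq:approx}, a contradiction. The last claim follows from Theorem~\ref{thm:nogo}.
\end{proof}

\section{Undecidability in fixed dimension}\label{sec:und}

\subsection{The threshold problem}

\begin{theorem}\label{thm:und}
There are integers $d_A,d_B,r$ and a computable sequence of channels $\cN_1,\cN_2,\dots$, all with input dimension $d_A$, output dimension $d_B$ and real algebraic Choi matrices, such that $\CNS(\cN_u)\ge r$ for every $u$ and the set $\{u:\CNS(\cN_u)>r\}$ is undecidable.
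\end{theorem}

The proof passes from counter machines to polynomial maps on spheres, then to quadratic recursions, and then to channels. The spheres supply identities that keep the escape rate exactly zero during the computation.

In this section, \emph{polynomial} means polynomial with real algebraic coefficients, and $\Omega$ denotes a finite product of copies of the unit sphere $\Sph\subset\mathbb R^3$. The three steps are the following lemmas, proved in the next subsections.

\begin{lemma}\label{lem:sphere}
There are a product of spheres $\Omega$, polynomial maps $F:\Omega\to\Omega$ and $a:\Omega\to(0,\infty)$, a computable sequence of algebraic points $v_u\in\Omega$, and an undecidable set $\mathcal H$ of positive integers with the following properties. If $u\notin\mathcal H$, then $a(F^k(v_u))\le1/4$ for all $k$. If $u\in\mathcal H$, then $a(F^k(v_u))\ge2$ for some $k$.
\end{lemma}

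\begin{lemma}\label{lem:compile}
Let $F:\Omega\to\Omega$ and $a:\Omega\to(0,\infty)$ be polynomial. There are an entrywise positive algebraic matrix $M_0$, a nonnegative algebraic vector $\mathbf a$, a vector-valued polynomial $c$ on $\Omega$, an integer $L\ge0$ and a constant $c_{\max}$ with the following property. For every $v\in\Omega$, the orbit $(c_k)$ of $c(v)$ under $M_0$ has all its entries in $[2,c_{\max}]$, and
\[
\langle\mathbf a,c_k^2\rangle=a\big(F^{\lfloor k/(L+1)\rfloor}(v)\big)\qquad(k\ge0).
\]
\end{lemma}

\begin{lemma}\label{lem:channel}
Let $M$ be a nonnegative algebraic $m\times m$ matrix with $M_{xx}\ge1$ for all $x$. Let $M'$ be a principal submatrix with entries in $[1,\mu]$, and let $N\ge2m\mu^3$ be an integer. From $M$ and $N$ one can compute a channel $\cN$ with real algebraic Choi matrix, whose dimensions depend only on $m$ and $N$, such that
\[
G(M')\le\CNS(\cN)\le G(M).
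\]
The first inequality is strict whenever $G(M')<G(M)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:und}]
Apply Lemma~\ref{lem:compile} to the maps of Lemma~\ref{lem:sphere}, and put
\[
\widehat M=\begin{pmatrix}M_0&0\\ \mathbf a^{\mathsf T}&1\end{pmatrix},\qquad
\widehat c=\begin{pmatrix}c(v_u)\\ 1/2\end{pmatrix}.
\]
The orbit of $\widehat c$ is $\widehat c_k=(c_k,d_k)$, where $d_{k+1}=d_k^2+\langle\mathbf a,c_k^2\rangle$. If $u\notin\mathcal H$, then $d_k\le1/2$ for all $k$, and $G(\widehat M,\widehat c)=0$. If $u\in\mathcal H$, then some $d_k$ is at least $2$, and $G(\widehat M,\widehat c)\ge2^{-k}>0$. In both cases $G(M_0,c(v_u))=0$.

Let $D=\diag(\widehat c)$ and $M=2^rD^{-1}\widehat MD^2$. Let $M'$ be obtained from $M$ by deleting the last row and column. The orbit of $\mathbf1$ under $M$ is $2^{r(2^k-1)}D^{-1}\widehat c_k$. Therefore
\[
G(M)=r+G(\widehat M,\widehat c),\qquad G(M')=r.
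\]
The entries of $c(v_u)$ lie in $[2,c_{\max}]$. So we can choose the integer $r\ge1$, and then $\mu$ and $N$, independently of $u$ and such that Lemma~\ref{lem:channel} applies. The resulting channel $\cN_u$ has capacity $r$ if $u\notin\mathcal H$, and capacity greater than $r$ if $u\in\mathcal H$.
\end{proof}

For each $n$, the inequality $\Upsilon(\cN_u^{\ox n})>2^{nr}$ is decidable \cite{Tarski}. Hence, among the channels $\cN_u$ of capacity greater than $r$, the block length needed to exceed the rate $r$ has no computable bound in terms of $u$.

\subsection{From quadratic recursions to channels}

\begin{proof}[Proof of Lemma~\ref{lem:channel}]
Let $x,x'$ range over the indices of $M$, and $j$ over $\mathbb Z_N$. The input basis consists of the vectors $\ket{x,j}$. The output basis consists of $\ket0$, the vectors $\ket{x',x,j}$ and the vectors $\ket{x,j}$. Define
\begin{align*}
\ket{\phi_{x,j}}&=\ket{x,j}\ket0+\sum_{x'}\sqrt{M_{x'x}-\delta_{x'x}}\;\ket{x',j+1}\ket{x',x,j},\\
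\ket{\phi'_{x,j}}&=\ket{x,j}\ket{x,j}.
\end{align*}
They satisfy
\begin{equation}\label{eq:marg}
\sum_j\tr_B\proj{\phi_{x,j}}=\sum_{x'}M_{x'x}\proj{x'}\ox I_N.
\end{equation}
So for a rational number $0<\gamma<1/\|M\mathbf1\|_\infty$,
\[
J=\sum_{x,j}\Big[\gamma\proj{\phi_{x,j}}+\big(1-\gamma(M\mathbf1)(x)\big)\proj{\phi'_{x,j}}\Big]
\]
is the Choi matrix of a channel $\cN$. This channel is monomial because $N\ge2$.

For the upper bound, let $(c_k)$ be the orbit of $\mathbf1$ under $M$. Its entries are at least $1$. By \eqref{eq:marg}, the operators
\[
Z_k=\sum_{x,j}c_k(x)\ket{\phi_{x,j}}\big(\bra{x,j}\bra0\big),\qquad C_k=\diag(c_k)\ox I_N
\]
satisfy \eqref{eq:Z}. Thus $\CNS(\cN)\le G(M)$.

For the lower bound, give the input $\ket{x,j}$ the weights $s(x)/N$ and $t(x)/N$. The load of the output $0$ is then $Q_M(s,t)$. Every other output occurs in at most one triple, and has load at most $\max_x s(x)^2/(Nt(x))$. Take a sequence $(s_k)$ from Lemma~\ref{lem:seq} for $M'$ and extend it by zeros. Its load is at most $1$ at the output $0$, and at most $1/2$ at every other output. Proposition~\ref{prop:ach} gives $\CNS(\cN)\ge G(M')$.

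Now suppose that $G(M)>G(M')$. Fix a sequence $(\tilde s_k)$ from Lemma~\ref{lem:seq} for $M$ with $\|\tilde s_0\|_1>2^{G(M')}$. Its load at the output $0$ is at most $1$. It is positive and eventually constant, so its other loads are bounded by some finite $b\ge1$. Put $\eps=1/(2b)$. By convexity, $(1-\eps)s_k+\eps\tilde s_k$ is a chain for each of the sequences $(s_k)$ above. Letting $\|s_0\|_1\to2^{G(M')}$, we obtain
\[
2^{\CNS(\cN)}\ge(1-\eps)2^{G(M')}+\eps\|\tilde s_0\|_1>2^{G(M')}.\qedhere
\]
\end{proof}

\subsection{From polynomial maps to quadratic recursions}

We write positive polynomials as positive combinations of rotated copies of one sharply peaked polynomial. This idea is adapted from Reznick's representation of positive forms by powers of linear forms \cite{Reznick}.

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
For $\theta,v\in\Omega$, let $\theta\cdot v\in[-1,1]$ be the average of their inner products over the factors of $\Omega$. It equals $1$ only when $\theta=v$. Define $g_0(t)=3+t$ and $g_{l+1}=g_l^2+1$. On $[-1,1]$ these polynomials are increasing and at least $2$. For $t<t'$, the ratio $\varrho_l=g_l(t')/g_l(t)$ obeys
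\[
\varrho_{l+1}-1\ge\tfrac45(\varrho_l^2-1)\ge\tfrac85(\varrho_l-1),
\]
so it tends to infinity. Consider the operators
\[
(T_lf)(v)=\frac{\int g_l(\theta\cdot v)^2f(\theta)\,d\theta}{\int g_l(\theta\cdot v)^2\,d\theta},
\]
where $d\theta$ is the uniform measure. The denominator does not depend on $v$. The kernels concentrate at $\theta=v$ as $l\to\infty$, so $T_lf\to f$ uniformly for continuous $f$.

Let $\mathcal F$ consist of $a$ and the functions $v\mapsto2+\theta\cdot F(v)$ for $\theta\in\Omega$. For some $d$, it is a compact set of strictly positive functions in the space $\mathcal P_d$ of real polynomial functions of degree at most $d$ in each factor. The operator $T_l$ commutes with independent rotations of the factors. Under these rotations, $L^2(\Omega)$ is a multiplicity-free sum of products of spaces of spherical harmonics. So $T_l$ preserves the finite-dimensional space $\mathcal P_d$. On this space $T_l$ tends to the identity, and hence so does its inverse. Fix $L$ such that $T_L^{-1}f>0$ for all $f\in\mathcal F$.

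By Carath\'eodory's theorem, some finite set $\Theta\subset\Omega$ with positive weights integrates all of $\mathcal P_{d+2^{L+1}}$ exactly. Apply this rule to the identities $1=T_l1$ and $f=T_L(T_L^{-1}f)$. We obtain the following statements about functions of $v\in\Omega$.
\begin{enumerate}
\item[(i)] For each $l\le L$, the constant $1$ is a combination of the functions $g_l(\theta\cdot v)^2$, $\theta\in\Theta$, with strictly positive coefficients.
\item[(ii)] The function $a$, and the functions $2+\theta'\cdot F(v)$ for $\theta'\in\Theta$, are nonnegative combinations of the functions $g_L(\theta\cdot v)^2$, $\theta\in\Theta$.
\end{enumerate}
With $L$ and the number of nodes fixed, the existence of such nodes and coefficients is a first-order statement with algebraic parameters. By Tarski's theorem \cite{Tarski}, they can be chosen algebraic.

Encode a tuple $\mathbf v=(v^0,\dots,v^L)\in\Omega^{L+1}$ by the vector
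\[
c(\mathbf v)_{l,\theta}=g_l(\theta\cdot v^l)\in[2,g_L(1)],\qquad 0\le l\le L,\ \theta\in\Theta.
\]
The shifted tuple $\mathbf v'=(F(v^L),v^0,\dots,v^{L-1})$ has
\[
c(\mathbf v')_{0,\theta}=1+\big(2+\theta\cdot F(v^L)\big),\qquad
c(\mathbf v')_{l,\theta}=1+c(\mathbf v)_{l-1,\theta}^2\quad(l\ge1).
\]
Averaging (i) over $l$ expresses the leading $1$ as a strictly positive combination of all entries of $c(\mathbf v)^2$. The other terms are nonnegative combinations of these entries, by (ii). So $c(\mathbf v')=M_0\,c(\mathbf v)^2$ for a fixed entrywise positive algebraic matrix $M_0$. Likewise $a(v^L)=\langle\mathbf a,c(\mathbf v)^2\rangle$ for a fixed $\mathbf a\ge0$.

Start from $\mathbf v=(v,\dots,v)$. After $k$ shifts the last component is $F^{\lfloor k/(L+1)\rfloor}(v)$, which proves the lemma.
\end{proof}

\subsection{From counter machines to polynomial maps}

We implement Boolean logic by products of rotations, in the spirit of Barrington \cite{Barrington}. As in robust analog simulation \cite{GCB}, the bits are approximate and are restored at every step. The counters cannot be restored at every step, so we choose a machine for which their errors are summable.

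\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
\emph{Step 1: the machine.}
Given a finite list of positive fractions, repeatedly replace a positive integer $u$ by $uf$, where $f$ is the first fraction for which $uf$ is an integer. Halt if there is no such fraction. Conway \cite{Conway} showed that, for a suitable fixed list, the set $\mathcal H$ of starting values that lead to halting is undecidable.

Let $p$ be a common denominator of the list. A machine with finite control and two counters $(n_1,n_2)$ performs one replacement in two phases, starting from $(u,0)$.
\begin{itemize}
\item In the first phase it empties counter 1, and increments counter 2 once for every $p$ decrements. It reaches $(0,j)$, where $u=pj+\rho$, and stores the remainder $\rho$ in its control. This remainder determines $f$, or tells the machine to halt.
\item In the second phase it adds $\rho f$ to counter 1. It then empties counter 2, adding $pf$ to counter 1 for each decrement, and reaches $(uf,0)$.
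\end{itemize}
At each step, the control state and the two zero tests determine the next state and increments $\Delta_1,\Delta_2\in\{-1,0,1\}$. An empty counter is never decremented.

Within a phase, each counter is monotone and keeps each value for a bounded number of steps. A time interval in which a given counter stays nonzero meets at most two phases. Hence there is a constant $T$, independent of $u$, such that every such interval $I$ before halting satisfies
\begin{equation}\label{eq:sum}
\sum_{k\in I}\sigma_k\le T,\qquad\text{where }\sigma_k=2^{-n_1(k)}+2^{-n_2(k)}.
\end{equation}

\emph{Step 2: logic on the sphere.}
Let $\nu$ be the north pole. We use $\nu$ for false and $-\nu$ for true, and call these two points \emph{exact bits}. Let $R_x(\varphi)$ be the rotation through $\varphi$ about $x\in\Sph$. It is polynomial in $x$ when $\cos\varphi$ is algebraic. Write an algebraic rotation as $g=OR_\nu(\varphi)O^{-1}$ with $O$ an algebraic rotation. The polynomial map
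\[
\Lambda_g(b)=OR_\nu(\varphi/2)R_b(-\varphi/2)O^{-1}
\]
satisfies $\Lambda_g(\nu)=I$ and $\Lambda_g(-\nu)=g$.

Choose $g$ with $g\nu\perp\nu$, and put $g'=R_{g\nu}(\pi)$. On exact bits, the map
\[
(b,b')\mapsto\Lambda_g(b)^{-1}\Lambda_{g'}(b')\Lambda_g(b)\,\nu
\]
computes $b'\wedge\neg b$. Negation is $b\mapsto-b$. Thus every Boolean function extends to a polynomial map from a product of spheres to $\Sph$. Moreover, every function $\gamma$ from strings of exact bits to algebraic rotations extends to a polynomial map into $SO(3)$. Indeed, take $\prod_s\Lambda_{\gamma(s)}(\chi_s(b))$, where $\chi_s$ extends the indicator of the string $s$.

To restore bits, write a point of $\Sph$ as $(w,h)\in\mathbb C\times\mathbb R$, where $h$ is its height, and define
\[
\Maj(w,h)=\tfrac18\Big(w^3(3h^2-8+i\sqrt{15}\,h),\ 15h-10h^3+3h^5\Big).
\]
This map preserves $\Sph$, because
\[
64-(15h-10h^3+3h^5)^2=(1-h^2)^3(9h^4-33h^2+64).
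\]
The new height is odd in $h$, has derivative $\frac{15}8(1-h^2)^2$, and exceeds $h$ on $(0,1)$. Hence the iterates of $\Maj$ converge to $\pm\nu$ uniformly on the caps $\pm h\ge1/4$. Near the poles, $|\Maj(x)\mp\nu|=O(|x\mp\nu|^3)$. So for each $\eps>0$ some iterate $\Maj_\eps$ satisfies
\begin{equation}\label{eq:maj}
|\Maj_\eps(x)\mp\nu|\le\tfrac\eps6|x\mp\nu|^2\qquad\text{whenever }\pm h\ge1/4.
\end{equation}

\emph{Step 3: the map $F$.}
Let $\vartheta(x)$ be the angle between $x$ and $\nu$. The polynomial map $\Dbl(x)=R_x(\pi)\nu$ doubles this angle when $\vartheta(x)\le\pi/2$. Put $\vartheta_0=\frac{2\pi}32^{-q}$, for an integer $q$ to be chosen. We represent a counter value $n$ by a point $x$, with \emph{error}
\[
\xi=\ln\big(2^n\vartheta(x)/\vartheta_0\big).
\]
The zero test is $y=\Maj_\eps(\Dbl^q(x))$. Let $\bar y$ be the exact bit that is true when $n=0$. Suppose that $|\xi|\le1/10$. Then $\Dbl^q(x)$ has angle in $[1.89,2.32]$ if $n=0$, and angle at most $2.32\cdot2^{-n}$ otherwise. In both cases \eqref{eq:maj} gives
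\begin{equation}\label{eq:test}
|y-\bar y|\le\eps4^{-n}.
\end{equation}

A point of $\Omega$ consists of two counters $x_1,x_2$ and a string $b$ of spheres for the control state. One bit of the control state is true exactly in the halting state. Let $y=(y_1,y_2)$ be the two zero tests. Define the transition rule arbitrarily on unused strings, and let $\tau(b,y)$ be a polynomial extension of the next-state function. The new control is
\[
b'=\Maj_\eps(\tau(b,y)),
\]
where $\Maj_\eps$ acts on each sphere.

For counter $i$, Step 2 gives polynomial rotations $W_i(b,y)$ and $\Psi_i(b,y)$ with the following values on exact bits.
\begin{itemize}
\item If $y_i=\nu$, then $W_i=I$ and $\Psi_i=R_\nu(\varphi)$, where $4\sin(\varphi/2)=2^{-\Delta_i}$.
\item If $y_i=-\nu$, then $\Psi_i=I$ and $\vartheta(W_i\nu)=2^{-\Delta_i}\vartheta_0$.
\end{itemize}
Let $y^{[i]}$ be $y$ with $y_i$ replaced by $\nu$, and put
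\begin{align*}
V_i(x,b,y)&=W_i(b,y)\,R_x(\pi)\,\Psi_i(b,y)\,R_x(\pi),\\
f_i(x,b,y)&=V_i(x,b,y)\,V_i(\nu,b,y^{[i]})^{-1}\nu.
\end{align*}
The new counter is $x_i'=f_i(x_i,b,y)$. Inverting a rotation is transposition, so this defines a polynomial map $F:\Omega\to\Omega$. The maps $f_i$ have three properties.
\begin{enumerate}
\item[(a)] If $y_i=\nu$, then $f_i(\nu,b,y)=\nu$, even when the other bits are inexact.
\item[(b)] On exact bits with $y_i=-\nu$, the point $f_i(x,b,y)$ has angle $2^{-\Delta_i}\vartheta_0$ for every $x$.
\item[(c)] On exact bits with $y_i=\nu$, the point $f_i(x,b,y)$ has angle $2^{-\Delta_i}\vartheta(x)\big(1+O(\vartheta(x)^2)\big)$, with an absolute constant.
\end{enumerate}
Property (a) holds by construction. On exact bits $V_i(\nu,b,y^{[i]})$ fixes $\nu$, which gives (b). In case (c), $f_i$ is the image of $\nu$ under the rotation through $\varphi$ about $\Dbl(x)$. For small $\vartheta(x)$, its distance from $\nu$ is $2\sin(\varphi/2)\sin(2\vartheta(x))$, which gives the estimate.

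The starting point $v_u$ has the exact initial control state. Its counters lie in a fixed coordinate plane, at angles $2^{-u}\vartheta_0$ and $\vartheta_0$. These angles are rational multiples of $\pi$, so $v_u$ is algebraic and computable from $u$.

\emph{Step 4: the errors.}
Compare $F^k(v_u)$ with the configuration of the machine at time $k$, up to the halting time. Let $\xi_i(k)$ be the counter errors, and let $\beta_k$ be the largest distance of a control bit from its correct value. All these errors vanish at $k=0$. We prove by induction that
\begin{equation}\label{eq:inv}
|\xi_i(k)|\le1/10,\qquad\beta_k\le2\eps.
\end{equation}
Below, $K$ denotes constants that may depend on the machine and on $q$, but not on $\eps$, $u$ or $k$. The maps $\tau$ and $f_i$, with $y$ treated as an independent argument, do not involve $\eps$. So their first and second derivatives are bounded by such constants.

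Assume \eqref{eq:inv} up to time $k$. By \eqref{eq:test}, each zero test is within $\eps\sigma_k\le2\eps$ of its correct value. So $\tau(b,y)$ is within $K(\beta_k+\eps\sigma_k)$ of the next control state. For small $\eps$, \eqref{eq:maj} gives
\[
\beta_{k+1}\le\tfrac12(\beta_k+\eps\sigma_k)\le2\eps.
\]
Sum this recursion over an interval $I\subseteq[0,k]$ to which \eqref{eq:sum} applies. We obtain
\begin{equation}\label{eq:beta}
\sum_{j\in I}\beta_j\le(4+T)\eps.
\end{equation}

If $n_i(k)=0$, then (b) gives $|\xi_i(k+1)|\le K\eps$. The previous error of this counter is thus forgotten.

If $n_i(k)\ge1$, let $(\bar b,\bar y)$ be the correct exact bits. Replacing $y_i$ by $\nu$ changes $f_i$ by at most $K\eps4^{-n_i(k)}$. The remaining difference $f_i(x,b,y^{[i]})-f_i(x,\bar b,\bar y)$ vanishes when $x=\nu$, by (a). It also vanishes when the other bits are correct. Integrating a mixed second derivative along geodesics therefore gives
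\[
|f_i(x_i,b,y)-f_i(x_i,\bar b,\bar y)|\le K\eps4^{-n_i(k)}+K\vartheta(x_i)(\beta_k+\eps\sigma_k).
\]
Divide by $\vartheta(x_i)\ge\vartheta_02^{-n_i(k)-1}$ and use (c). For large $q$ and then small $\eps$,
\[
|\xi_i(k+1)-\xi_i(k)|\le K_0\vartheta_0^2\sigma_k+K(\beta_k+\eps\sigma_k),
\]
where $K_0$ is an absolute constant.

Sum this estimate from just after the last time at which counter $i$ was empty, or from time $0$ if there was none. By \eqref{eq:sum} and \eqref{eq:beta},
\[
|\xi_i(k+1)|\le K_0T\vartheta_0^2+K\eps.
\]
Choose $q$ so that the first term is at most $1/20$, and then $\eps$ so that the second term is at most $1/20$. This completes the induction.

Finally let $a=\frac18+\frac32(1-h)$, where $h$ is the height of the halting bit. This polynomial is positive on $\Omega$. For small $\eps$, \eqref{eq:inv} shows that it is at most $1/4$ before the machine halts, and at least $2$ when it halts.
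\end{proof}

\section{Discussions}

The fractional packing number extends from classical to classical-quantum channels as a formula for $\CNS$. Theorem~\ref{thm:nogo} shows that no extension within Definition~\ref{def:sl} covers all qubit channels. In this sense the question at the end of \cite{DWa} has a negative answer. In particular, no SDP bound of fixed size with semialgebraic data can be tight for all amplitude damping channels.

These results concern exact values and do not exclude good approximations. By \eqref{eq:delta}, $k$ steps of the recursion determine the capacity of $\cA_\eta$ to within $2^{-k}\eta/\ln2$. In Theorem~\ref{thm:und} there is no fixed gap between the two cases.

Several questions remain. The dimensions in Theorem~\ref{thm:und} are large, and we do not know whether the threshold problem is decidable for qubit channels. Proposition~\ref{prop:exp} excludes a formula for $I_\alpha^\infty$ that is valid for all orders in $(0,1)$, but it does not settle any single order such as $\alpha=1/2$. It would also be interesting to identify the families of channels, beyond classical-quantum ones, on which $\CNS$ does have a single-letter formula.

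\end{document}
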